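# Pseudorandomness for Multi-Pass Recursive Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A logarithmic-space machine with a recursion stack decides exactly P if it reads its random tape once, and exactly BPP if it may reread the tape freely. David, Nguyen, Papakonstantinou and Sidiropoulos proposed derandomizing the levels in between, indexed by the number of passes. Even for two passes, the best known generator saves only a constant fraction of the $n$ random bits. We give an explicit generator with seed length $O(r^3\log^2 n)$ for $r$ passes, with no restriction on running time, stack height or stack movement. Unconditionally, polylogarithmically many passes can therefore be simulated in deterministic quasipolynomial time, and subpolynomially many in subexponential time. We further show that every constant level lies in ZPP. A subpolynomial dependence of the seed on $r$ would imply $\mathsf{NP}\not\subseteq\mathsf{L/poly}$.

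## 1 Introduction

Recursion lets a small working memory carry out a large computation. Yang, Srebro and Li (2026) develop this principle for language models by separating *local space*, the size of one context, from *global space*, the size of the whole stack. A suspended context has no effect until control returns to it, and a long record can be recomputed from a short description. As in Cook's (1971) theorem on pushdown machines, local space $S$ then captures time $2^{O(S)}$.

Small memory is also what makes unconditional derandomization possible (Nisan, 1992). This suggests approaching polynomial time through its recursive description. David et al. (2009, 2011) give a logarithmic-space stack machine a random tape and count its passes over that tape. One pass yields P, and unlimited passes yield BPP. They proposed the derandomization of the intermediate levels as a measure of progress toward derandomizing polynomial time.

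The difficulty begins with the second pass. The machine can push the entire tape and later compare distant parts of it, choosing those parts as it goes. Arguments based on a small state at each moment no longer apply. Exact computation does not help either, since two passes with unbounded error already give PP (David et al., 2011). Bogdanov, Papakonstantinou and Wan (2012) fool constantly many passes with seed length $(1-\Omega(1))n$. To our knowledge, neither a sublinear seed nor a subexponential deterministic simulation was known for two passes. Can the cost of derandomization be charged to local space alone?

We show that it can. Cut the random tape into $k$ intervals. Then an accepting run is certified by $O(rk)$ conditions, each involving at most two intervals. The suspended contexts are never recorded, because they can be recomputed from the bits read while they were pushed. Each condition therefore has a description whose length depends only on local space.

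These certificates let us analyze a simple recursive generator. For constantly many passes, its seed length matches that of Nisan's generator for one pass and no stack. It derandomizes every subpolynomial level of the hierarchy in subexponential time. The same certificates also let an algorithm verify that a random sample is accurate, which removes all error from the constant levels.

## 2 Stack Programs

We use a nonuniform model in which the ordinary input has been fixed and the random tape $x\in\{0,1\}^n$ is the only variable. Throughout, $n\ge2$ is a power of two and logarithms are binary.

**Passes.** Let $\hat x\in\{0,1\}^{rn}$ be the concatenation of $r$ copies of $x$, with every second copy reversed.

**Transitions.** A program has finitely many states and stack symbols. Each state $q$ has a *clock* $c(q)\in\{0,\dots,rn\}$. A transition from $q$ to $q'$ is of one of four kinds:

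- A *read* carries a bit and has $c(q')=c(q)+1$. It is consistent with $x$ if that bit is $\hat x_{c(q')}$.
- A *call* pushes a specified symbol.
- A *return* pops a specified symbol.
- A *local move* changes only the state.

The last three kinds preserve the clock. A sequence of transitions is *balanced* if its calls and returns are well nested and matching ones carry the same symbol. A path is *consistent with $x$* if all its reads are.

**Definition 1 (Stack Program).** An *$r$-pass stack program* $M$ has a start state with clock $0$ and an accepting state with clock $rn$. An *accepting run on $x$* is a balanced path from the first to the second that is consistent with $x$. We require every $x$ to have at most one accepting run, and write $M(x)\in\{0,1\}$ for their number. The program has *size* $w$ if it has at most $w$ transitions. We always take $w\ge n$.

This covers deterministic and unambiguous programs. The length of a run and the height of its stack are not counted.

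### 2.1 Machines and Recursive Models

**Stack Machines.** A language is in $\mathsf{BPPdL}[r]$ if it is decided with error at most $1/3$ by a halting Turing machine with the following resources on inputs of length $\ell$:

- a two-way read-only input tape, $O(\log\ell)$ work space and an unbounded stack;
- a read-only tape of $\mathrm{poly}(\ell)$ random bits, on which it makes at most $r(\ell)-1$ reversals.

There is no time bound. This is the hierarchy of David et al., and it contains their one-sided classes $\mathsf{RPdL}[r]$. Fixing the input gives a stack program of size $\mathrm{poly}(\ell,r)$ (Appendix D).

**Recursive Models.** Take a recursive model of Yang et al. (2026) with local space $S$, and let it request the bits of $\hat x$ in order. Its active context and clock form a state, and each suspended context is a stack symbol. This is a stack program with $\log w=O(S+\log(rn))$.

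## 3 Derandomizing Stack Programs

### 3.1 Local Certificates for Global Runs

We describe part of a run by its first and last transitions only.

**Definition 2 (Pieces).** A *segment type* is a pair $(e,e')$ of transitions. A path has this type if it begins with $e$ and ends with $e'$. The *span* of the type is the interval of positions $(c(\text{source of }e),\,c(\text{target of }e')]$, which may be empty. There are two kinds of *piece*.

1. A *closed piece* is one segment type. A witness for it is a balanced path of that type.
2. A *link* is an ordered pair of segment types. A witness for it is a pair of paths $\alpha,\beta$ of those types such that the sequence $\alpha\beta$ is balanced, the first transition of $\alpha$ matches the last of $\beta$, and the last of $\alpha$ matches the first of $\beta$.

For a piece $\lambda$, let $g_\lambda(x)=1$ if it has a witness consistent with $x$, and $0$ otherwise. For a collection $\Lambda$ of pieces, let $g_\Lambda=\prod_{\lambda\in\Lambda}g_\lambda$.

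A link says that $\beta$ resumes exactly the contexts that $\alpha$ suspended, without listing them. The path $\beta$ need not begin where $\alpha$ ends. The function $g_\lambda$ depends only on the positions of $\hat x$ in its spans.

A partition of $[n]$ into $k$ intervals induces a partition of $[rn]$ into $rk$ intervals, which we call *epochs*. Each epoch is one traversal of one interval.

**Lemma 1 (Local Certificates).** *Let $M$ be an $r$-pass stack program of size $w$. For every partition of $[n]$ into $k$ intervals, there is a family $\mathcal C$ of at most $(2w)^{18rk}$ lists of pieces such that*
$$M(x)=\sum_{C\in\mathcal C}g_C(x)\qquad\text{for all }x.$$
*Each $C$ has at most $7rk$ pieces. Its spans are pairwise disjoint, and each lies inside one epoch.*

The proof is in Appendix A.

### 3.2 Main Result

The generator has parameters $b$ and $t$. Its seed consists of a string $z\in\{0,1\}^b$ and independent functions $h_1,\dots,h_{\log n}:\{0,1\}^b\to\{0,1\}^{2b}$, each with uniform, $t$-wise independent values. Its output is $G_{\log n}(z)$.

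> **Algorithm 1: Recursive Generator, $G_j(z)$**
> 1. If $j=0$, return the first bit of $z$.
> 2. Split $h_j(z)$ into halves $z',z''$.
> 3. Return $G_{j-1}(z')\,\|\,G_{j-1}(z'')$.

**Theorem 2 (Multi-Pass Generator).** *For all $r\ge1$, $w\ge n$ and $0<\varepsilon<1$, Algorithm 1 can be instantiated with seed length*
$$O\big((r^3\log w+r\log(1/\varepsilon))\log n\big)$$
*so that, for every $r$-pass stack program $M$ of size $w$, its output $X$ satisfies*
$$\big|\mathbb E\,M(X)-\mathbb E_{x\sim\{0,1\}^n}M(x)\big|\le\varepsilon .$$
*The output is computable in time polynomial in $n$ and the seed length.*

Each level of the generator changes the distribution of many blocks at once, using a single hash function. We expand the resulting error into one term for every set $A$ of blocks, and apply Lemma 1 with cuts only around $A$. There are $w^{O(r|A|)}$ certificates. In each of them, $\Omega(|A|/r)$ blocks meet few pieces and share none with one another. Every such block contributes a small factor, and together these factors outweigh the number of terms. Appendix C gives the proof.

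**Remark 1: Local versus global space.** For a recursive model with local space $S\ge\log(rn)$ and constant error, the seed has length $O(r^3S\log n)$. The stack may hold exponentially more than $S$ bits, including several copies of the tape.

**Remark 2: Adaptivity.** Any given block may interact with all the others on some runs, which obstructs a hybrid argument that replaces blocks in a fixed order. The expansion lets us choose the favorable blocks after the certificate is known.

### 3.3 Deterministic Simulation

Write $\mathsf{SUBEXP}=\bigcap_{\gamma>0}\mathsf{TIME}(2^{\ell^\gamma})$.

**Theorem 3 (Subpolynomially Many Passes).** *If $r(\ell)$ is polynomially bounded and computable in time $\mathrm{poly}(\ell)$, then*
$$\mathsf{BPPdL}[r]\subseteq\mathsf{TIME}\big(2^{O(r^3\log^2\ell)}\big).$$
*In particular, $\mathsf{BPPdL}[\mathrm{polylog}\,\ell]$ is contained in quasipolynomial time, and $\mathsf{BPPdL}[\ell^{o(1)}]\subseteq\mathsf{SUBEXP}$.*

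See Appendix D.

## 4 Constant and Polynomial Numbers of Passes

### 4.1 Certifying a Sample

Sampling estimates an acceptance probability, but ordinarily gives no proof that the estimate is correct. For stack programs, such a proof can be supplied by additional samples on every interval of the tape.

**Theorem 4 (Zero-Error Estimation).** *Given an $r$-pass stack program of size $w$ and $0<\varepsilon<1$, a randomized algorithm computes, in expected time $w^{O(r^3)}\varepsilon^{-O(r)}$, a number that is always within $\varepsilon$ of its acceptance probability. Consequently,*
$$\mathsf{BPPdL}[O(1)]\subseteq\mathsf{ZPP}\subseteq\mathsf{NP}\cap\mathsf{coNP}.$$

### 4.2 Limits on the Number of Passes

Extending the range of Theorems 2 and 3 would resolve open problems about machines with no stack at all.

**Proposition 5 (Polynomially Many Passes).**

*(a) Suppose some generator achieves the guarantee of Theorem 2 for $\varepsilon=1/2$ with seed length $r^{o(1)}(\log w)^{O(1)}$, and runs in time polynomial in $n$, $\log(rw)$ and its seed length. Then $\mathsf{NP}\not\subseteq\mathsf{L/poly}$.*

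*(b) If $\mathsf{BPPdL}[\ell^\gamma]\subseteq\mathsf{SUBEXP}$ for some $\gamma>0$, then $\mathsf{SUBEXP}$ contains bounded-error logarithmic space with unrestricted access to a polynomial-length random tape.*

Part (b) is a padded form of the connection to randomized parallel computation observed by David et al. (2009). The proofs for this section are in Appendices E and F.

## 5 Discussion

### 5.1 Deterministic Polynomial Time

We do not prove that the constant levels equal P. Our bounds for them are deterministic time $\ell^{O(\log\ell)}$ and zero-error polynomial time. In Theorem 4, samples for short intervals are tested against samples for long ones and conversely. We know no order in which to construct them deterministically.

### 5.2 The Role of Nesting

Calls and returns cannot cross, so only linearly many pairs of epochs exchange suspended contexts. This is the property of recursion on which the proofs rest. It fails for two stacks, which can copy the tape in one pass and then simulate any Turing machine on it.

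## 6 Related Work

**Stack Machines.** Our starting point is the local/global distinction of Yang et al. (2026), whose classical counterpart is due to Cook (1971). Neither work treats random tapes. David and Papakonstantinou (2010) prove lower bounds trading space against passes. The closest earlier result is the generator of Bogdanov et al. (2012). Their analysis simulates a stack machine by a branching program with unique witnesses over a large alphabet, and Lemma 1 is in the same spirit. Our contribution is to combine such decompositions over all sets of blocks and all scales.

**Related Models of Rereading.** Impagliazzo, Nisan and Wigderson (1994) handle several passes without a stack. Gurjar and Volk (2020) and Doron and Lang (2026) study read-$k$ branching programs. For stack machines with read-once randomness, see Cheng and Wu (2026) and Cheng, Huang and Wu (2026). The announced equality $\mathsf L=\mathsf{BPL}$ (OpenAI, 2026) concerns read-once randomness without a stack.

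**Techniques.** The tree in Algorithm 1 is that of Goldreich, Goldwasser and Micali (1986), and the use of one hash function per level follows Nisan (1992). Shortening seeds with a shared sampler goes back to Nisan and Zuckerman (1996) and Armoni (1998), and is also used by Cheng and Wu (2026). Identity (4) below is a version, for measures, of the error expansion used by Ahmadinejad et al. (2020), Cohen et al. (2021), and Pyne and Vadhan (2021). Certifying randomness through local tests appears in Nisan (1993) and Cheng and Hoza (2020).

## 7 Conclusion

A recursive computation that rereads its random tape can be fooled with a seed polynomial in its local space, its number of passes and the logarithm of the tape length. This gives unconditional subexponential simulations of all subpolynomial levels of the pass hierarchy between P and BPP. The same decomposition places the constant levels in ZPP.

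## Appendix A: Proof of Lemma 1

Let $K=rk$. Assign a transition with source $q$ to the epoch containing position $\min(c(q)+1,rn)$. Epochs are nondecreasing along any path, and a read belongs to the epoch of the position it reads.

**Links of a run.** Fix an accepting run. A matched call and return have *type* $(E,E')$ if they lie in distinct epochs $E<E'$. We call such transitions *distant*.

For each type that occurs, let $u\le u'$ be the times of its first and last calls. Let $v$ and $v'$ be the times of their respective returns, so that $u\le u'<v'\le v$. The segments $[u,u']$ and $[v',v]$ lie in $E$ and $E'$.

Both $[u,v]$ and the open interval $(u',v')$ are closed under matching. Hence so is their difference $[u,u']\cup[v',v]$. These two segments therefore witness a link, and every distant transition in them has type $(E,E')$.

Segments of different links are disjoint. Otherwise one would contain an endpoint of the other, which is a distant transition of a different type.

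**The rest of the run.** Delete all link segments, and divide what remains of each epoch into maximal time intervals. Consider a call or return in one of these intervals. It is not distant, so its partner lies in the same epoch. The stretch from one to the other is closed under matching, and thus contains no distant transition. A link segment meeting this stretch would have no endpoint in it, and so would contain all of it. That is impossible, because the original transition was not deleted. Each remaining interval is therefore balanced, and witnesses a closed piece.

**Counting.** Nesting forbids types $(E,E')$ and $(F,F')$ with $E<F<E'<F'$. The types thus form a simple outerplanar graph on $K$ vertices, which has at most $2K$ edges. There are at most $4K$ link segments and at most $K+4K$ closed segments. This gives at most $9K$ segments and $7K$ pieces. Their spans are disjoint, and each lies inside an epoch.

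The *certificate* of the run lists its segment types in time order, marking each as closed, first in a link, or second in a link. Links do not cross, so the marks determine the pairing. Let $\mathcal C$ be the set of certificates of all accepting runs on all inputs. Then
$$|\mathcal C|\le(3w^2+1)^{9K}\le(2w)^{18K}.$$

**Exactness.** If $x$ is accepted, the certificate $C$ of its run has $g_C(x)=1$.

Conversely, suppose $C\in\mathcal C$ and $g_C(x)=1$. Choose a witness for every piece, and concatenate the segments in the order given by $C$. Their end states fit, because they did in the run that produced $C$. The result is a path from the start state to the accepting state, consistent with $x$.

As a word, this path can be built by inserting the pieces from outermost to innermost. Each step inserts a contiguous balanced word into a balanced word. The path is therefore an accepting run, and every transition keeps the partner it had in its witness.

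We check that this run has certificate $C$. Each witness segment has the same first and last transitions as the original segment, so it lies in the same epoch. The distant pairs are thus exactly those joining the two segments of a link, and different links have different types. By the endpoint conditions in Definition 2, the construction above recovers exactly these link segments. No two consecutive closed segments of $C$ lie in the same epoch, so it recovers the closed segments as well.

Since $x$ has at most one accepting run, exactly $M(x)$ certificates satisfy $g_C(x)=1$. ∎

## Appendix B: Preliminaries for Theorems 2 and 4

Set
$$d=84r,\qquad \kappa=170r,\qquad W=(2w)^{10^4r^2}.$$
There are at most $w^2+w^4$ pieces, and hence at most $(2w)^{4d}$ sets of at most $d$ pieces. For a signed measure $\delta$, write $\delta(g)=\sum_u\delta(u)g(u)$.

A piece of a certificate *touches* an interval of the partition if one of its nonempty spans lies in a traversal of that interval. A piece touches at most two intervals, and depends only on those.

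**Lemma 6 (Isolated Intervals).** *Let $A$ be a set of $a\ge1$ intervals in a partition with at most $3a$ intervals. For each $C\in\mathcal C$, there is $I\subseteq A$ with $|I|\ge\lceil a/\kappa\rceil$ such that every member of $I$ is touched by at most $d$ pieces of $C$, and no piece touches two members of $I$.*

*Proof.* There are at most $21ra$ pieces, and so at most $42ra$ incidences between pieces and intervals. At least $a/2$ members of $A$ are therefore touched by at most $d$ pieces. Each of them shares a piece with at most $d$ others. Greedy selection keeps at least $a/(2d+2)\ge a/\kappa$ of them. ∎

**Lemma 7 (Summing the Errors).** *If $0\le\Delta\le1/W$, then*
$$\sum_{a\ge1}n^a\,(2w)^{54ra}\,2^a\,\Delta^{\lceil a/\kappa\rceil}\le W\Delta .$$

*Proof.* Since $n\le w$ and $56r\kappa\le10^4r^2$,
$$n^a(2w)^{54ra}2^a\le2^{-a}(2w)^{56ra}\le2^{-a}W^{\lceil a/\kappa\rceil}.$$
The $a$th term is thus at most $2^{-a}W\Delta$. ∎

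**Finner's Inequality (Finner, 1992).** Let $F_1,\dots,F_s$ be nonnegative functions on a finite product probability space, where $F_i$ depends only on the coordinates in $D_i$. If each coordinate lies in at most $r$ of the sets $D_i$, then
$$\mathbb E\prod_iF_i\le\prod_i(\mathbb E F_i^r)^{1/r}.$$

## Appendix C: Proof of Theorem 2

We first analyze one level of the generator, and then add the errors of all levels. Set $t=32d$, $N=2^b$ and $\Omega=\{0,1\}^{2b}$. Let $\nu$ be the uniform distribution on $\Omega$.

### C.1 One Level

Split $[n]$ into $m$ equal blocks, and fix any map $\varphi:\Omega\to\{0,1\}^{n/m}$. We regard $M$ and all $g_\lambda$ as functions of $y\in\Omega^m$, through $x=\varphi(y_1)\cdots\varphi(y_m)$.

Let $h:\{0,1\}^b\to\Omega$ have uniform, $t$-wise independent values. For fixed $h$, let $\mu_h$ be the distribution of $h(z)$ for uniform $z$.

**Lemma 8 (One Level).**
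$$\mathbb E_h\big|\mu_h^{\otimes m}(M)-\nu^{\otimes m}(M)\big|\le2wtWN^{-1/4}.$$

*Proof.* Put $\delta=\mu_h-\nu$, so that $\sum_u|\delta(u)|\le2$.

**Local tests.** A block is an *end block* of a piece if the first or last position of a nonempty span lies in a traversal of that block. It is an *inner block* if one of its traversals is contained in a span. A block may be both. A piece has at most four end blocks, and depends only on its end and inner blocks.

A *test* is a pair $\tau=(i,\Lambda)$, where $i\in[m]$ and $\Lambda$ is a set of at most $d$ pieces. There are at most $m(2w)^{4d}\le(2w)^t$ tests. Let $E_\tau$ consist of the end blocks of $\Lambda$ other than $i$. Let $D_\tau$ consist of its inner blocks outside $E_\tau\cup\{i\}$. Define
$$F_\tau(y)=\max_{v\in\Omega^{E_\tau}}\Big|\sum_{u\in\Omega}\delta(u)\,g_\Lambda\big(y[i\leftarrow u,\ E_\tau\leftarrow v]\big)\Big| .$$
This depends on $y$ only through the coordinates in $D_\tau$. Finally, let
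$$\Delta(h)=\max_\tau\big(\mathbb E_{y\sim\nu^{\otimes m}}F_\tau(y)^t\big)^{1/t}.$$

**The tests have small error.** For a fixed $g:\Omega\to\{0,1\}$,
$$\delta(g)=\frac1N\sum_z\big(g(h(z))-\nu(g)\big).$$
Expand the $t$th power. A term in which some $z$ occurs exactly once has expectation zero. Every other term involves at most $t/2$ distinct values of $z$. There are at most $N^{t/2}t^t$ such terms, each of absolute value at most $N^{-t}$. Since $t$ is even,
$$\mathbb E_h|\delta(g)|^t\le(tN^{-1/2})^t.$$

The maximum defining $F_\tau(y)$ ranges over at most $|\Omega|^{4d}=N^{t/4}$ choices. For each fixed $y$, it follows that $\mathbb E_hF_\tau(y)^t\le(tN^{-1/4})^t$. Averaging over $y$, summing over tests and applying Jensen's inequality gives
$$\mathbb E_h\Delta(h)\le2wtN^{-1/4}.\tag{1}$$

**Small tests imply small total error.** We claim that, for every $h$,
$$\big|\mu_h^{\otimes m}(M)-\nu^{\otimes m}(M)\big|\le W\Delta(h).\tag{2}$$
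The left side is at most one, so we may assume $\Delta=\Delta(h)\le1/W$. Expanding $(\nu+\delta)^{\otimes m}$ writes the difference as $\sum_{\emptyset\ne A\subseteq[m]}T_A(M)$, where
$$T_A(f)=\mathbb E_{y_{[m]\setminus A}}\sum_{y_A\in\Omega^A}f(y)\prod_{i\in A}\delta(y_i).$$
Here the coordinates outside $A$ are independent and uniform.

Fix $A$ and let $a=|A|$. Partition $[n]$ into the blocks of $A$ and the maximal intervals outside them. There are at most $2a+1\le3a$ parts. Lemma 1 writes $M$ as a sum of at most $(2w)^{54ra}$ functions $g_C$.

Fix one certificate $C$ and take $I$ from Lemma 6. For $i\in I$, let $\Lambda_i$ be the set of pieces of $C$ touching block $i$, and put $\tau_i=(i,\Lambda_i)$. We use two facts.

1. *Each $D_{\tau_i}$ is disjoint from $A$.* A span meeting a traversal of a block in $A$ lies inside that traversal. That block is therefore an end block.
2. *Each block belongs to at most $r$ of the sets $D_{\tau_i}$.* It has $r$ traversals, and the spans of $C$ are disjoint. It is thus inner to at most $r$ pieces, each of which belongs to at most one $\Lambda_i$.

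Fix all coordinates outside $I$. No piece touches two members of $I$, so the sum over $y_I$ factors into one sum for each $i\in I$, times a factor in $\{0,1\}$. The sum for $i$ has absolute value at most $F_{\tau_i}(y)$.

By the first fact, these bounds do not depend on $y_A$. Summing over $y_{A\setminus I}$ therefore costs a factor of at most $2^a$. By the second fact, Finner's inequality applies. Using $r\le t$, we get
$$|T_A(g_C)|\le2^a\,\mathbb E_y\prod_{i\in I}F_{\tau_i}(y)\le2^a\prod_{i\in I}\big(\mathbb E_yF_{\tau_i}^r\big)^{1/r}\le2^a\Delta^{\lceil a/\kappa\rceil}.\tag{3}$$

There are at most $n^a$ sets $A$ of size $a$. Summing (3) over $C$ and $A$, and applying Lemma 7, proves (2). Together, (1) and (2) prove the lemma. ∎

### C.2 All Levels

Let $X_j$ be the concatenation of $n/2^j$ strings $G_j(z_i)$, with independent uniform $z_i$ and common functions $h_1,\dots,h_j$. Then $X_0$ is uniform, and $X_{\log n}$ is the output of the generator.

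Condition on $h_1,\dots,h_{j-1}$. Put $m=n/2^j$ and $\varphi(z',z'')=G_{j-1}(z')\|G_{j-1}(z'')$. Under $\varphi$, the distribution $\nu^{\otimes m}$ gives $X_{j-1}$. For each fixed $h_j$, the distribution $\mu_{h_j}^{\otimes m}$ gives $X_j$. Lemma 8 therefore yields
$$|\mathbb E M(X_j)-\mathbb E M(X_{j-1})|\le2wtW\,2^{-b/4}.$$
Let $b$ be the least power of three that is at least $4\log(2wtW\log n/\varepsilon)$. The total error over all levels is then at most $\varepsilon$, and $b=O(r^2\log w+\log(1/\varepsilon))$.

### C.3 Resource Analysis

Since $b$ is a power of three, the cyclotomic polynomial $Z^{2b}+Z^b+1$ is irreducible over $\mathbb F_2$. Use it to identify $\Omega$ with a field. Let $h_j$ be a uniformly random polynomial of degree less than $t$, evaluated on $\{0,1\}^b$ padded with zeros. Its values are uniform and $t$-wise independent, and its description has $2bt$ bits.

The seed has $b+2bt\log n$ bits, which is the claimed bound because $t=O(r)$. Producing the output takes $n-1$ polynomial evaluations. ∎

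## Appendix D: Proof of Theorem 3

**From machines to programs.** Fix an input of length $\ell$, and extend the random tape to length $n=\mathrm{poly}(\ell)$, a power of two. A state records the machine's control state, work tape and head positions, together with the scanned random bit and the clock.

The program begins by pushing a bottom marker. It inspects the top of the stack by a return followed by a call. When the machine reverses its random head, the program discards bits until the next pass reaches the required cell. When the machine accepts, the program discards the remaining bits, pops through the marker, and enters an accepting state with no outgoing transitions.

This program is deterministic, has size $w=\mathrm{poly}(\ell,r)$, and can be constructed in time $\mathrm{poly}(\ell,r)$.

**Evaluation.** Given $x$, delete the inconsistent reads. Consider the pairs of states joined by a balanced path. They form the least reflexive and transitive relation that contains the reads and local moves, and is closed under enclosing a path between a matching call and return. Iterating these rules computes the relation, and hence $M(x)$, in time $\mathrm{poly}(w)$, as in Cook (1971).

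The same procedure evaluates any $g_\lambda(x)$. Use one copy of the program for each segment, force its first and last transitions with additional states, and join the copies by a local move. For a link, also mark the first symbol pushed, and require the last return to pop it.

**Simulation.** Apply Theorem 2 with $\varepsilon=1/10$. Evaluate $M$ on the output of every seed, and take the majority. This takes time $2^{O(r^3\log^2\ell)}$. If $r=\ell^{o(1)}$, apply this bound with $\lceil\ell^\gamma\rceil$ passes for arbitrarily small rational $\gamma>0$. ∎

## Appendix E: Proof of Theorem 4

Set $\eta=\varepsilon/W$ and $N=\lceil\eta^{-4}\rceil$. Write $U_J$ for the uniform distribution on $\{0,1\}^J$.

**Samples.** For every nonempty interval $J\subseteq[n]$, independently draw a list $L_J$ of $N$ independent samples from $U_J$. Let $\mu_J$ be its empirical distribution. For the empty interval, use $N$ copies of the empty string. For $J=[i,j]$, put $J^-=[i,j-1]$ and
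$$\delta_J=\mu_{J^-}\otimes U_{\{j\}}-\mu_J .$$
Both $\delta_J$ and $\mu_J$ are supported on the list $S_J$ formed by $L_J$ and $L_{J^-}\times\{0,1\}$. This list has $3N$ entries.

**Algorithm.** A *check* consists of:

- a nonempty interval $J$;
- at most $d$ further nonempty intervals $J'$, disjoint from $J$ and from one another, each with an index into $S_{J'}$;
- a set $\Lambda$ of at most $d$ pieces whose spans read only bits of $J$ and these further intervals.

Substituting the indexed strings into $g_\Lambda$ gives a function $g$ on $\{0,1\}^J$. The check passes if $|\delta_J(g)|\le\eta$. If all checks pass, output $\mu_{[n]}(M)$. Otherwise, start again with new samples.

**Running time.** Since $N\ge W^4$, the number of checks is at most
$$n^2(2w)^{4d}(3Nn^2+1)^d\le(2w)^{6d+2}N^d\le N^{d+1}.$$

Fix a check and condition on the lists used for its intervals $J'$. This fixes $g$, and leaves the distributions of $L_J$ and $L_{J^-}$ unchanged. Each of the two terms of $\delta_J(g)$ is now an average of $N$ independent variables in $[0,1]$ with mean $U_J(g)$. By Hoeffding's inequality, the check fails with probability at most
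$$4e^{-N\eta^2/2}\le4e^{-\sqrt N/2}.$$

Since $d+1\le\log N$ and $N\ge2^{40000}$, a union bound shows that all checks pass with probability at least $1/2$. By Appendix D, one attempt takes time $N^{O(r)}=w^{O(r^3)}\varepsilon^{-O(r)}$.

**Correctness.** Telescoping the measures $\mu_{[i,j]}\otimes U_{[j+1,n]}$ over $j$ gives
$$U_{[i,n]}=\mu_{[i,n]}+\sum_{j=i}^n\delta_{[i,j]}\otimes U_{[j+1,n]}.$$
Substituting this identity repeatedly into its last factor yields
$$U_{[n]}-\mu_{[n]}=\sum_{a\ge1}\ \sum_{0=j_0<j_1<\dots<j_a\le n}\delta_{[j_0+1,j_1]}\otimes\cdots\otimes\delta_{[j_{a-1}+1,j_a]}\otimes\mu_{[j_a+1,n]}.\tag{4}$$

Suppose all checks pass, and apply one term of (4) to $M$. Its intervals partition $[n]$ into at most $a+1\le3a$ parts. Lemma 1 gives at most $(2w)^{54ra}$ certificates. For each certificate, apply Lemma 6 to the $a$ intervals carrying a factor $\delta$, obtaining a set $I$.

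Fix strings for the intervals outside $I$, in the supports of their measures. The sum over the intervals in $I$ factors as in Appendix C. Each factor is the quantity examined by some check, because the pieces touching a member of $I$ touch at most $d$ other intervals. The product thus has absolute value at most $\eta^{\lceil a/\kappa\rceil}$. Summing over the fixed strings costs a factor of at most $2^a$.

There are at most $n^a$ terms for each $a$. Lemma 7 now gives
$$|U_{[n]}(M)-\mu_{[n]}(M)|\le W\eta=\varepsilon .$$
For a language in $\mathsf{BPPdL}[O(1)]$, take $\varepsilon=1/10$ and compare the estimate with $1/2$. The answer is always correct, and the expected time is polynomial. ∎

## Appendix F: Proof of Proposition 5

**Part (a).** Let $B$ contain the strings of length $n$ that the generator outputs for some $r,w\le n^{\log n}$ and some seed of length at most $n/2$. Then $B\in\mathsf{NP}$. Its density at length $n$ is at most $n^{2\log n}2^{1-n/2}=o(1)$.

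If $B\in\mathsf{L/poly}$, it has branching programs of size $n^k$ for some constant $k$. Answering each query with one pass gives a stack program with $r=n^k$ and $w=n^{O(k)}$. For these parameters, the seed has length $n^{o(1)}\le n/2$ once $n$ is large. The program then accepts every output of the generator, but only an $o(1)$ fraction of all strings. This is a contradiction.

**Part (b).** A halting logarithmic-space machine with a polynomial-length random tape has polynomially many configurations. It therefore makes at most $\ell^k$ passes, for some constant $k$ and all large $\ell$. Padding its inputs to length $\ell^{\lceil k/\gamma\rceil+1}$ gives a language in $\mathsf{BPPdL}[\ell^\gamma]$. Membership in $\mathsf{SUBEXP}$ is preserved when polynomial padding is removed. ∎
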